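\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\median}{median}
\DeclareMathOperator{\clip}{clip}

\title{Optimal Allocation in Analytic Evaluation:\\
How Many Readers Does an Applicant Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hiring and admissions, applicants are scored on several attributes by evaluators who each see a small part of the pool. Wang et al.\ (2022) compared \textbf{holistic} allocation, in which one evaluator reads a whole file, with \textbf{segmented} allocation, in which the file is divided by attribute. They asked which point between the two is optimal. We answer this question for the minimax error in estimating percentile-based quality, optimizing over all allocations and all aggregation rules. There are $n$ applicants and $d$ arbitrarily dependent attributes, and nothing is scored twice. Each evaluator sees at most $b$ applicants, uses unknown monotone scales, and with probability $\gamma$ is biased in an arbitrary way. The optimal mean squared error of holistic allocation is of order $\eps=\gamma+1/b$. If each file may be divided between just two evaluators, it is of order $\eps/d+\eps^2+1/n$, up to a logarithmic factor in the middle term. No allocation improves on $\eps/d+1/n$. Hence, when $\eps$ is somewhat smaller than $1/d$, two readers are as good as any number. With a fixed number $r\ge2$ of readers and $b$ large relative to $d$, the optimal error is of order $\eps/d+\gamma^r+1/n$.
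\end{abstract}

\section{Introduction}

An admissions or hiring committee has to fill in a table with one row per applicant and one column per attribute. The table is too large for one person, so it is divided among evaluators. Each of them judges by a private standard, formed on the few applicants they see, and some of them are prejudiced. How the table is divided determines how much of this reaches the final decision.

\citet{wang2022allocation} formulated this design problem. Under \textbf{\textit{holistic}} allocation, each row goes to one evaluator. Under \textbf{\textit{segmented}} allocation, an evaluator receives a few attributes of many applicants. They found that segmentation helps calibration, that holistic reading saves effort, and that either can be preferable under bias. Their paper closes by asking for the optimal point on the spectrum between the two schemes.

We measure position on the spectrum by the number $r$ of \textbf{\textit{readers}}, that is, of evaluators who open a given file. It is natural to expect accuracy to improve gradually with $r$, as the errors of $r$ readers average out. We show instead that there is a jump between one reader and two. Suppose that there are $d$ attributes, and that each evaluator sees at most $b$ applicants and is biased with probability $\gamma$. Write $\eps=\gamma+1/b$. For a large pool, the minimax mean squared error has the following order.
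\begin{center}
\begin{tabular}{lll}
\hline
Readers per file & Optimal error & \\
\hline
one (holistic) & $\eps$ & \\
two & $\eps/d+\eps^2$ & up to $\log^2 b$ in the second term\\
any fixed $r\ge 2$ & $\eps/d+\gamma^r$ & when $d\le b/\log^3 b$\\
any number & at least $\eps/d$ & \\
\hline
\end{tabular}
\end{center}
Every row of this table uses exactly one score per cell. The second reader does not repeat any work of the first.

The result would be unsurprising for independent attributes, where errors average out over the $d$ columns. It holds, however, for every joint distribution, and the reason is a dichotomy. If an evaluator's errors on different attributes are unrelated, they cancel in the total. If they point in the same direction, a second reader who holds a \emph{random} half of the attributes can expose them. For instance, a batch that is unusually strong on one half is also unusually strong on the other. This becomes visible when the other halves are scored alongside different applicants. The same dichotomy applies to prejudice, without any knowledge of whom the prejudice targets.

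We now place these results in the literature. The theorem of \citet{wang2022allocation} compares two fixed schemes, with two evaluators and two identical attributes, when scores are averaged. In educational measurement, overlapping assignments have long been used to estimate rater effects in parametric models \citep{degruijter1984,patz2002}, and designs that distribute an examinee's responses among raters have been compared by simulation \citep{hombo2001}. Separate and joint scoring of criteria have been compared experimentally for crowd workers \citep{ito2024} and for language-model judges \citep{akinwande2026}. Thus the idea of linking evaluators through shared applicants is old. To our knowledge, the optimal error over allocations had not been determined, and it was not known that two readers can attain it.

Our proofs use several standard tools. The agreement of random halves of a test underlies split-half reliability \citep{cronbach1951}. Our estimator is a telescoping sum, as in multilevel Monte Carlo \citep{giles2008}, of fitted control variates \citep{oates2017}. The fitting uses the analysis of the Widrow--Hoff rule by \citet{cesabianchi1996}, together with a dyadic decomposition of thresholds \citep[cf.][]{hazan2012}. The allocation is built on a generalized de Bruijn graph \citep{imase1981}.

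\section{Theoretical Background}

We follow the three dimensions identified by \citet{wang2022allocation}, and state one question for each.

\subsection{Calibration}

An evaluator may order their own applicants correctly and still not know where they stand in the population. Such miscalibration has been modeled by arbitrary monotone distortions \citep{wang2019your} and by scores that depend on ranks within the observed sample \citep{wang2022sequential}. In the simulations of \citet{wang2022allocation}, the absolute error in percentile decays like the inverse square root of the number of applicants seen.

Rank aggregation improves on this by ranking each item repeatedly. With $k$ correctly ranked bundles of size $k$ per item, Borda's rule recovers all but an $O(1/k)$ fraction of the pairwise relations \citep{caragiannis2015}. Minimax rates are known for parametric models \citep{hajek2014,shah2016}. In these works, all rankings measure one underlying quantity. In our setting, the rankings in which an applicant appears concern different attributes, whose relation is unknown.

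\begin{question}[Studied in Section~\ref{sec:calibration}]
Can evaluators be calibrated against one another when no cell is scored twice and nothing is assumed about the dependence between attributes?
\end{question}

\subsection{Efficiency}

Each additional reader has to open the file and become familiar with it. This is one of the switching costs discussed by \citet{wang2022allocation}. Since the total number of scores is the same in every allocation, the number of readers is a natural price for segmentation.

\begin{question}[Studied in Section~\ref{sec:efficiency}]
How many readers are needed to match the accuracy of the best allocation?
\end{question}

\subsection{Mitigating Bias}

In the model of \citet{wang2022allocation}, which builds on \citet{kleinberg2018}, a biased evaluator discounts the protected attributes of disadvantaged applicants. When scores are averaged, segmentation replaces a small chance of a large penalty by a large chance of a small one. Methods that identify unreliable raters can do more than redistribute the penalty, but they typically rely on repeated ratings of the same item \citep{dawid1979,steinhardt2016}.

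\begin{question}[Studied in Section~\ref{sec:bias}]
Can segmentation remove the effect of biased evaluators, without repeated scores and without group labels?
\end{question}

\section{Modeling Framework}

\paragraph{Notation.} There are $n$ applicants and $d\ge2$ attributes. An \emph{allocation} is a partition of the cells $[n]\times[d]$ among evaluators. The parts need not be rectangles. The allocation may be random, independently of the data. The \emph{batch} of an evaluator is the set of applicants of whom they hold a cell, and the evaluator is a \emph{reader} of these applicants. We require that every batch has size at most $b$, where $2\le b\le n$, and that every applicant has at most $r$ readers. Thus $r=1$ is holistic allocation, and $r=d$ permits full segmentation. We write $\avg$ for an arithmetic mean, and $c,C$ for positive universal constants.

\paragraph{Data generation.} Applicants have i.i.d.\ \emph{profiles}. The profile of applicant $i$ consists of an attribute vector $x_i\in\mathbb{R}^d$ and any further characteristics, such as group membership. The law $P$ of $x_i$ is unknown. We assume only that its marginal distribution functions $F_j$ are continuous. Let $u_{ij}=F_j(x_{ij})$ be the population percentile. The \emph{quality} of applicant $i$ is
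\[
\theta_i=\avg_{j\in[d]}\phi_j(u_{ij}).
\]
The \emph{rubric} consists of known, twice differentiable functions $\phi_j:[0,1]\to[0,1]$ with $|\phi_j'|,|\phi_j''|\le1$. The basic example is the \emph{mean percentile}, $\phi_j(u)=u$.

\paragraph{Evaluators.} An evaluator returns one real score for each cell they hold. The scores may be any function of these cells, of the full profiles in the batch, and of independent randomness. In particular, evaluators are not told the rest of the allocation. Each evaluator is \emph{biased} with probability $\gamma\in[0,1/3]$, independently of everything else. The scores of a biased evaluator are not restricted further. The scores of an \emph{unbiased} evaluator put the cells of each attribute in the correct strict order, and are otherwise arbitrary. The model includes scoring by rank within the batch, as well as multiplicative discounting of a disadvantaged group.

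\paragraph{Metric.} An \emph{aggregation rule} computes estimates $\widehat\theta_i$ from the allocation and the scores. Its error is $\avg_{i\in[n]}\E(\widehat\theta_i-\theta_i)^2$. We let $e_r$ be the minimax error for the mean percentile. That is, we take the supremum over profile distributions and evaluator behaviors, and then the infimum over aggregation rules and allocations with at most $r$ readers.

\section{Methods and Results}

The main result is the following.

\begin{theorem}\label{thm:main}
Let $\eps=\gamma+1/b$.
\begin{enumerate}[label=(\alph*)]
\item\label{item:one} With one reader, $c\,\eps\le e_1\le\eps$.
\item\label{item:two} With two readers,
\[
c\Big(\frac{\eps}{d}+\gamma^2+\frac{1}{b^2}+\frac1n\Big)\le e_2\le
C\Big(\frac{\eps}{d}+\gamma^2+\frac{\log^2 b}{b^2}+\frac1n\Big).
\]
\item\label{item:many} Let $2\le r\le d$. Then
\[
e_r\ge c\Big(\frac{\eps}{d}+\gamma^r+\frac{1}{(rb)^2}+\frac1n\Big).
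\]
If moreover $d\le b/\log^3 b$, then
\[
e_r\le 2\gamma^r+Cr^C\Big(\frac{\eps}{d}+\frac1n\Big).
\]
\end{enumerate}
The upper bounds hold for every rubric. They are attained by allocations that give each evaluator a submatrix, and by polynomial-time rules that do not use $P$, $\gamma$ or group labels.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We explain the method and its consequences along the three dimensions.

\subsection{Calibration}\label{sec:calibration}

Let $\gamma=0$ and consider the mean percentile. We first note that dividing the files is not enough by itself. Call an allocation \emph{aligned} if the pool can be cut into sets of at most $b$ applicants such that every batch lies in one set. A regular tiling of the table by rectangles is aligned.

\begin{proposition}\label{prop:needed}
There are a distribution and an evaluator behavior for which the following hold.
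\begin{enumerate}[label=(\alph*)]
\item Every aligned allocation has error at least $\frac1{6(b+1)}$, for every $r$ and every aggregation rule.
\item For every allocation, the error is at least $\frac1{6(rb+1)}$ if $\widehat\theta_i$ is an affine function of the within-batch ranks of applicant $i$, with coefficients determined by the allocation.
\end{enumerate}
\end{proposition}

Thus the batches have to cross, and the rule has to do more than average each applicant's scores.

\paragraph{A closed-form rule.} The leading term $1/(db)$ is already attained by a simple scheme. Let $n=b^2$ and let $d$ be even. Arrange the applicants in a $b\times b$ square and choose a uniformly random half $S$ of the attributes. For each row of the square, one evaluator scores $S$. For each column, one evaluator scores the other half.

Let $p_{ij}=(k-\frac12)/b$ if cell $(i,j)$ is the $k$th lowest in the row or column in which it was scored. Let $p'_{ij}$ be the fraction of the $b-1$ applicants $i'$ on the \emph{other} line through $i$ for whom $p_{i'j}<p_{ij}$, with ties counted as one half. Set
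\begin{equation}\label{eq:closed}
\widehat\theta_i=\avg_{j\in[d]}\,(2p_{ij}-p'_{ij}).
\end{equation}
The difference $p'_{ij}-p_{ij}$ estimates how much the other reader would have overrated $i$ on attribute $j$. It stands in for the error that this reader made on their own attributes.

\begin{theorem}\label{thm:closed}
For $\gamma=0$ and every $P$, the square root of the error of rule~\eqref{eq:closed} is at most
\[
\frac{1}{\sqrt{3(d-1)(b-1)}}+\frac{4}{b^{3/4}}.
\]
In the same setting, $e_1=\frac{1}{6(b+1)}$, and $e_r\ge\frac{1}{6d(b+1)}$ for all $r$.
\end{theorem}

For fixed $d$ and growing $b$, rule~\eqref{eq:closed} is therefore within a factor $2d/(d-1)+o(1)$ of the minimax error with any number of readers. Both statements are proved in Appendix~\ref{app:calibration}.

\paragraph{The general rule.} Reaching the term $1/b^2$ requires information from about $b^2$ applicants. The mean percentile of applicant $i$ is the population mean of the function
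\[
z\mapsto\text{fraction of the attributes on which $x_i$ exceeds $z$}.
\]
A reader of $i$ sees a random-half version of this function, but only on one batch. Suppose that another evaluator shares a constant fraction of that batch. We show that the function can be learned from this evaluator's ranks, although they concern different attributes, with squared error $O(1/d+\log^2 b/b)$. The learned function can then be evaluated on the rest of the new batch, and passed on again. The approximation error grows by a constant factor at each step, and the number of applicants reached grows by a larger one.

\subsection{Efficiency}\label{sec:efficiency}

Theorem~\ref{thm:main} locates the optimal point on the spectrum. If $d\le\min\{1/\gamma,\,b/\log^2b\}$, then parts~\ref{item:two} and~\ref{item:many} give $e_2\le Ce_d$, so two readers suffice. One reader is worse by a factor of order $d$ when $n\ge d/\eps$.

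Suppose instead that bias is common, with $\gamma>1/d$, and that $d\le b/\log^3b$. Then
\[
r^\star=1+\Big\lceil\frac{\log d}{\log(1/\gamma)}\Big\rceil
\]
readers give $\gamma^{r^\star}\le\gamma/d$, and hence match $e_d$ up to a factor polynomial in $r^\star=O(\log d)$. For a large pool this number is essentially necessary, because the optimal error is then about $\gamma/d$ and $e_r\ge c\gamma^r$.

These comparisons hold the batch size fixed. One may instead fix the number of cells per evaluator, so that segmentation also permits larger batches.

\begin{proposition}\label{prop:workload}
Suppose that every evaluator holds at most $L$ cells and every applicant has at most $r$ readers, with no other limit on batches. Then the minimax error is at least $\frac1{12Lr}$.
\end{proposition}

The proof is in Appendix~\ref{app:rest}. Let $\gamma=0$, $b=\lfloor L/d\rfloor\ge2$, $d\le b/\log^2b$ and $n\ge L$. By Theorem~\ref{thm:main}, holistic allocation has error of order $d/L$, and two readers achieve $O(1/L)$. So the second reader again gains a factor of order $d$. Under this accounting further readers may still help, but going from two to $r$ gains at most a factor of order $r$.

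\subsection{Mitigating Bias}\label{sec:bias}

Because the attributes are divided at random, unbiased readers give an applicant similar subtotals. Our rule discards an evaluator who disagrees unusually strongly with most of the colleagues against whom they are checked. A biased evaluator can pass this test only if their distortion of the subtotals has mean square $O(1/d+\log b/b)$. The other cost, $\gamma^r$, is the probability that an applicant has no unbiased reader.

The gain carries over to selection. Fix a bar $t$, and call a decision on applicant $i$ \emph{wrong} if it differs from $\ind\{\theta_i>t\}$.

\begin{theorem}\label{thm:selection}
\begin{enumerate}[label=(\alph*)]
\item There is an instance with $\theta_i$ uniform on $[0,1]$ and $t=1/2$ in which, for every holistic allocation and every decision rule, the expected fraction of wrong decisions is at least $c(b^{-1/2}+\gamma)$.
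\item Suppose that $\theta_i$ has a density bounded by $M$. For the two-reader scheme of Theorem~\ref{thm:main}, the expected fraction of wrong decisions $\ind\{\widehat\theta_i>t\}$ is at most
\[
CM\bigg[\frac{1}{\sqrt{db}}+\frac{\log b}{b}+\frac1{\sqrt n}
+\gamma\Big(\frac1d+\frac{\log b}{b}\Big)^{1/3}+\gamma^2\bigg].
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rest}. For fixed $M$, the second bound is a vanishing fraction of the first as $d$, $b$, $n/b$ and $1/\gamma$ grow.

\section{Discussion}

We determined how the best attainable accuracy depends on the number of evaluators who share a file. At a fixed batch size, and over a wide range of parameters, the whole benefit of segmentation is available with two readers. The scheme that obtains it divides the attributes at random, crosses the batches, and uses each part of a file to check the scoring of the other. The results have the following limits.

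\begin{itemize}
\item The bounds on $e_2$ differ by $\log^2b$ in one term. For $r\ge3$, they match only up to a polynomial in $r$, and only for $d\le b/\log^3b$.
\item Theorem~\ref{thm:main} is a statement about rates, and its constants are large. Rule~\eqref{eq:closed} is simple enough to deploy, but it has not been tested on committees of realistic size.
\item Unbiased evaluators are assumed to order each attribute exactly, whichever other attributes they see. This excludes coarse rating scales, and halo effects or prejudices that all evaluators share. We also assume that the attributes can be divided freely, and that evaluators do not know how the batches overlap.
\item We study estimation and selection at a bar. Finding the single best applicant under heavy tails, and allocating effort adaptively, are different problems.
\end{itemize}

\appendix
\bigskip
\noindent{\bf\Large Appendices}

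\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Section~\ref{app:lower} proves the lower bounds and part~\ref{item:one}. The remaining sections prove that, for every $2\le r\le d$ and every rubric, some scheme has error at most
\begin{equation}\label{eq:general}
2\gamma^r+Cr^C\Big(\frac\eps d+\frac1n+\frac{\log^2b}{b^2}+\frac{\gamma\log b}{b}+\frac{\gamma^2\log^3b}{b}\Big).
\end{equation}
This gives the upper bound in part~\ref{item:two}, because $\gamma\log b/b\le\gamma^2+\log^2b/b^2$ and $\log^3b/b\le C$. It gives the upper bound in part~\ref{item:many}, because each of the last three terms is at most $C\eps/d$ when $d\le b/\log^3b$.

\subsection{Lower bounds and holistic allocation}\label{app:lower}

Suppose that only the order of $m$ independent uniform variables is observed. The $k$th lowest has posterior $\mathrm{Beta}(k,m+1-k)$, with mean $k/(m+1)$. The average posterior variance is
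\begin{equation}\label{eq:beta}
\avg_{k\in[m]}\frac{k(m+1-k)}{(m+1)^2(m+2)}=\frac1{6(m+1)}.
\end{equation}
We use two instances with uniform marginals. In the \emph{independent instance} the attributes are independent, and in the \emph{identical instance} they are all equal. In both, unbiased evaluators report ranks within each attribute, and biased evaluators report zero everywhere. We condition on the allocation and reveal who is biased. The error of any rule is at least the expected average posterior variance. Put
\[
\eps_0=\frac\gamma{12}+\frac{1-\gamma}{6(b+1)}\ge\frac{\eps}{14}.
\]

\paragraph{The independent instance.} Call the cells of one attribute held by one evaluator a \emph{block}. Different blocks are independent under the posterior, and the $d$ cells of an applicant lie in different blocks. The error is therefore at least $1/(nd^2)$ times the expected sum of the posterior variances of all cells. A cell held by a biased evaluator has variance $1/12$. By~\eqref{eq:beta}, we obtain $e_r\ge\eps_0/d$ for every $r$.

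\paragraph{The identical instance.} This instance gives four bounds.

First, under holistic allocation the batches are disjoint, and the scores reveal at most the order within each batch. Hence $e_1\ge\eps_0$ by~\eqref{eq:beta}.

Second, with probability at least $\gamma^r$ all readers of applicant $i$ are biased. The scores are then independent of $\theta_i$, so $e_r\ge\gamma^r/12$.

Third, all scores are determined by the order of the $n$ applicants, so $e_r\ge\frac1{6(n+1)}$ by~\eqref{eq:beta}.

Fourth, applicant $i$ shares a reader with $m\le r(b-1)$ others. Reveal the values of all applicants except $i$, and the comparisons of $i$ with these $m$. This determines all scores. The posterior of $\theta_i$ is uniform on one of the $m+1$ spacings of $m$ uniform points, and a spacing is selected with probability equal to its length. Each length has law $\mathrm{Beta}(1,m)$, or equals $1$ if $m=0$. The expected posterior variance is thus
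\[
\frac{m+1}{12}\cdot\frac{6}{(m+1)(m+2)(m+3)}\ge\frac{1}{2(rb+2)^2}.
\]
Averaging these bounds proves all lower bounds in the theorem.

\paragraph{Upper bound for holistic allocation.} Divide the pool into $\lceil n/b\rceil$ batches of nearly equal sizes. Each size $m$ satisfies $\lfloor b/2\rfloor\le m\le b$. Estimate $u_{ij}$ by its reported rank divided by $m+1$, and apply the rubric. By Jensen's inequality, $|\phi_j'|\le1$ and~\eqref{eq:beta}, the error is at most $\gamma+\frac1{3b}\le\eps$.

\subsection{The allocation}

Fix $2\le r\le d$. We write $X\lesssim Y$ for $X\le Cr^CY$. Set
\[
Q=200r+1,\qquad N=\max\{Q,\lceil 2n/b\rceil\},\qquad
g=\Big\lfloor\frac{n}{4rQN}\Big\rfloor,\qquad
\tau=\sqrt{\frac{C_0\log g}{g}},
\]
where $C_0$ is a sufficiently large universal constant. Since $N\le Qn/b$, we have $g\ge\lfloor b/(4rQ^2)\rfloor$. If $b\lesssim1$, then~\eqref{eq:general} holds for the constant estimate $1/2$. We may therefore assume that $g\ge Q$, $\tau\le1$ and $b\ge2rQ$. Then
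\begin{equation}\label{eq:sizes}
b\lesssim g\le b,\qquad n\lesssim Ng,\qquad \tau^2\lesssim\frac{\log b}{b}.
\end{equation}

Partition the attributes uniformly at random into sets $S_s$, $s\in\mathbb{Z}_r$, of fixed sizes that differ by at most one. The evaluators are the pairs $(s,k)\in\mathbb{Z}_r\times\mathbb{Z}_N$. Evaluator $(s,k)$ has \emph{class} $s$ and scores the attributes in $S_s$.

Divide $n$ \emph{seats} into $rQN$ \emph{groups} whose sizes differ by at most one. Each group has at least $4g$ seats. Place the applicants in the seats uniformly at random, independently of the partition. Index the groups by $(s,k,a)$ with $a\in\{0,\dots,Q-1\}$. Group $(s,k,a)$ is read by
\[
(s+1,\,Qk+a)\qquad\text{and by}\qquad(s',k)\ \text{ for every }s'\ne s+1.
\]
We call it the $a$th \emph{outgoing group} of $(s,k)$, and we call $(s+1,Qk+a)$ the $a$th \emph{child} of $(s,k)$. An evaluator and its child both read the corresponding outgoing group. The $Q$ children of an evaluator are distinct, since $Q\le N$.

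Every applicant has exactly one reader in each class. Every evaluator reads $Q+(r-1)Q=rQ$ groups, and hence at most $n/N+rQ\le b$ applicants. So the allocation is admissible.

Define the \emph{subtotals} $\theta_i^s=\avg_{j\in S_s}\phi_j(u_{ij})$, so that $\theta_i=\sum_s\frac{|S_s|}{d}\theta_i^s$. For fixed numbers $c_j\in[-2,2]$, the variance formula for sampling without replacement gives
\begin{equation}\label{eq:split}
\E\Big(\avg_{j\in S_s}c_j-\avg_{j\in[d]}c_j\Big)^2\le\frac{4}{|S_s|}\lesssim\frac1d.
\end{equation}

The profiles in the seats are i.i.d., and the error is an average over seats. We therefore fix a seat, call its occupant $i$, and write $x=x_i$ and $u_j=u_{ij}$. In each group, fix three disjoint sets of $g$ seats that avoid the seat of $i$. We call them the \emph{reference}, \emph{training} and \emph{probe} sets. Let $T=\lfloor\log_Q\min\{N,g\}\rfloor\ge1$. In each training set, fix disjoint \emph{portions} of sizes $h_t=\lfloor g/2^t\rfloor\ge g/2^{t+1}$ for $t=1,\dots,T$.

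\subsection{Transferring a function to another evaluator}

In this section and the next, we condition on $x$. For a random function $f$ on $\mathbb{R}^d$, write $Pf=\int f\,dP$ and $\norm{f}^2=\E[P(f^2)\mid x]$. Given a reference set, let $R_j(z)\in\{0,\dots,g\}$ be the number of its members whose $j$th attribute is below $z_j$. Let $\Lambda=1+\lceil\log_2(g+1)\rceil$.

\begin{lemma}\label{lem:transfer}
Let $S\subseteq[d]$ be nonempty and independent of the reference set. Let $f$ be a random function with values in $[-2,2]$. Let $z^1,\dots,z^h$ be i.i.d.\ from $P$, independently of $f$, $S$ and the reference set. From the values $f(z^k)$ and the ranks $(R_j(z^k))_{j\in S}$, one can compute a function $\widehat f$ with values in $[-2,2]$ that depends on $z$ only through $(R_j(z))_{j\in S}$ and has the following property. For every
\[
\psi(z)=c_0+\avg_{j\in S}c_j\ind\{z_j<x_j\},
\]
with coefficients $|c_0|\le2$ and $|c_j|\le1$ determined by $x$ and $S$,
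\[
\norm{\widehat f-f}\le2\norm{f-\psi}+\frac{2}{\sqrt g}+\frac{3\Lambda}{\sqrt h}.
\]
\end{lemma}

\begin{proof}
Let $\bar\psi$ be $\psi$ with $\ind\{z_j<x_j\}$ replaced by $\ind\{R_j(z)<R_j(x)\}$. The two indicators differ only if $z_j<x_j$ and no reference value lies between them. This has probability at most $\int_0^1(1-y)^g\,dy\le1/g$. By Jensen's inequality, $\norm{\psi-\bar\psi}\le g^{-1/2}$.

Define a vector $\Phi(z)$ with coordinates $|S|^{-1/2}\ind\{R_j(z)\in D\}$, one for each $j\in S$ and each dyadic subinterval $D$ of $\{0,\dots,2^{\Lambda-1}-1\}$. Every integer in this range lies in $\Lambda$ dyadic intervals, so $|\Phi(z)|^2=\Lambda$. The set $\{0,\dots,R_j(x)-1\}$ is a disjoint union of at most $\Lambda-1$ proper dyadic intervals. Using the full interval for the constant term, we get $\bar\psi=\langle\alpha^*,\Phi\rangle$ for a vector with $|\alpha^*|^2\le4+(\Lambda-1)\le4\Lambda$.

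Let $\alpha_1=0$, and for $k=1,\dots,h$ put
\[
\delta_k=\langle\alpha_k,\Phi(z^k)\rangle-f(z^k),\qquad
\alpha_{k+1}=\alpha_k-\frac{\delta_k}{\Lambda}\Phi(z^k).
\]
With $\delta_k^*=\bar\psi(z^k)-f(z^k)$, expanding the square gives
\[
\Lambda\big(|\alpha_k-\alpha^*|^2-|\alpha_{k+1}-\alpha^*|^2\big)
=\delta_k^2-2\delta_k\delta_k^*\ge\tfrac12\delta_k^2-2(\delta_k^*)^2.
\]
Summing over $k$ yields $\sum_k\delta_k^2\le4\sum_k(\delta_k^*)^2+8\Lambda^2$. The point $z^k$ is independent of $(\alpha_k,\Phi,f,\bar\psi)$, so taking expectations gives
\[
\avg_{k\in[h]}\norm{\langle\alpha_k,\Phi\rangle-f}^2\le4\norm{\bar\psi-f}^2+8\Lambda^2/h.
\]
Let $\widehat f$ be $\langle\avg_{k\in[h]}\alpha_k,\Phi\rangle$ truncated to $[-2,2]$. By convexity, $\norm{\widehat f-f}^2$ obeys the same bound. Taking square roots and using the bound on $\norm{\psi-\bar\psi}$ completes the proof.
\end{proof}

\subsection{Calibration from true orders}\label{app:ideal}

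Fix the reader $v=(s,k)$ of $i$ in class $s$. We first construct an ideal estimate of $\theta_i^s$, which uses the true order of each evaluator's cells.

For a word $w$ over $\{0,\dots,Q-1\}$ of length $|w|\le T$, let $v_w$ be the evaluator reached from $v$ by taking children according to $w$. Let $A_{wa}$ be the $a$th outgoing group of $v_w$. It is read by both $v_w$ and $v_{wa}$. For $|w|=t$, the second coordinate of $v_w$ is $Q^tk$ plus the number with base-$Q$ digits $w$. Since $Q^T\le N$, words of the same length give distinct evaluators and distinct groups. Words of different lengths need not. For nonempty $w$, let $w^-$ be $w$ without its last letter, and let $P_wf$ be the average of $f$ over the probe set of $A_w$.

\paragraph{The functions.} For $p\in[0,1]$, let
\[
\chi_j(p,z)=\phi_j(p)+\phi_j'(p)\big(\ind\{z_j<x_j\}-p\big).
\]
This function takes values in $[-2,2]$. It is $1$-Lipschitz in $p$, since its derivative is $\phi_j''(p)(\ind\{z_j<x_j\}-p)$. Put
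\[
\psi=\avg_{j\in[d]}\chi_j(u_j,\cdot),\qquad
\psi_{s'}=\avg_{j\in S_{s'}}\chi_j(u_j,\cdot).
\]
Each $\psi_{s'}$ has the form required by Lemma~\ref{lem:transfer}, and $\norm{\psi_{s'}-\psi}\lesssim d^{-1/2}$ by~\eqref{eq:split}.

Let $p_j=R_j(x)/g$, computed with the reference set of $A_0$, and define
\[
f_\emptyset=\avg_{j\in S_s}\chi_j(p_j,\cdot).
\]
Since $gp_j$ is binomial with parameters $g$ and $u_j$, the second and fourth moments of $p_j-u_j$ are $O(1/g)$ and $O(1/g^2)$. By Taylor's theorem, $|P\chi_j(p_j,\cdot)-\phi_j(u_j)|\le(p_j-u_j)^2/2$. Hence
\begin{equation}\label{eq:root}
\norm{f_\emptyset-\psi_s}\le g^{-1/2},\qquad
\E\big[(Pf_\emptyset-\theta_i^s)^2\mid x\big]\le C/g^2.
\end{equation}

For $1\le|w|=t<T$, let $f_w$ be the output of Lemma~\ref{lem:transfer} with $f=f_{w^-}$ and $S=S_{s+t}$, using the reference set and the $t$th training portion of $A_w$. The independence condition holds because $f_{w^-}$ involves only the partition, reference sets, and training portions with indices below $t$. For $|w|=T$, let $f_w=0$. By induction, the values of $f_w$ on the batch of $v_w$ can be computed from the orders seen by the evaluators on the path from $v$ to $v_w$.

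Let $\eta=d^{-1/2}+\Lambda g^{-1/2}$ and $D_t=\max_{|w|=t}\norm{f_w-\psi}$. Then $D_0\lesssim\eta$ by~\eqref{eq:root}. Lemma~\ref{lem:transfer}, applied with $\psi_{s+t}$, gives
\[
\norm{f_w-f_{w^-}}\le2D_{t-1}+K2^{t/2}\eta\qquad(1\le|w|=t<T),
\]
where $K\lesssim1$ does not depend on $t$. Therefore $D_t\le3D_{t-1}+K2^{t/2}\eta$. It follows that $D_t\lesssim3^t\eta$, and that
\begin{equation}\label{eq:increments}
\norm{f_w-f_{w^-}}\lesssim3^{|w|}\eta\qquad(1\le|w|<T).
\end{equation}

\paragraph{The estimate.} Let $Z_w=0$ for $|w|=T$. For $|w|<T$, let
\begin{equation}\label{eq:recursion}
Z_w=\avg_a\Big[P_{wa}f_w+\big(Z_{wa}-P_{wa}f_{wa}\big)\Big].
\end{equation}
Then $Z_w-Pf_w=\avg_a[(P_{wa}-P)(f_w-f_{wa})+(Z_{wa}-Pf_{wa})]$. Iterating gives
\begin{equation}\label{eq:telescope}
Z_w-Pf_w=\sum_{t=1}^{T-|w|}Q^{-t}\sum_{w'}(P_{w'}-P)(f_{w'^-}-f_{w'}),
\end{equation}
where $w'$ ranges over the $Q^t$ extensions of $w$ by $t$ letters.

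Condition also on the partition and on all reference and training sets. All functions $f_w$ are then fixed, and the probes are i.i.d.\ from $P$. For each $t$, the inner sum in~\eqref{eq:telescope} involves distinct groups, so its terms are independent and centered. Hence
\begin{align*}
\E\big[(Z_\emptyset-Pf_\emptyset)^2\mid x\big]^{1/2}
&\overset{\text{(i)}}{\le}\sum_{t=1}^T\frac{\max_{|w|=t}\norm{f_w-f_{w^-}}}{\sqrt{gQ^t}}\\
&\overset{\text{(ii)}}{\lesssim}\frac{\eta}{\sqrt g}\sum_{t\ge1}\Big(\frac3{\sqrt Q}\Big)^t+\frac1{\sqrt{gQ^T}},
\end{align*}
where step~(i) is Minkowski's inequality over $t$, and step~(ii) uses~\eqref{eq:increments} for $t<T$ and $|f_{w^-}|\le2$ for $t=T$. We have $Q^T\ge\min\{N,g\}/Q$. Together with~\eqref{eq:sizes} and~\eqref{eq:root}, this shows that $I_s=|Z_\emptyset-\theta_i^s|$ satisfies
\begin{equation}\label{eq:I}
\E[I_s^2\mid x]\lesssim V,\qquad\text{where }V=\frac1{db}+\frac{\log^2b}{b^2}+\frac1n.
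\end{equation}

\paragraph{Size of the corrections.} Fix $w$ with $1\le|w|<T$. For a group $A$, let $\omega_A$ be the sum of the weights $Q^{-t}$ with which it appears in~\eqref{eq:telescope}. The weights at level $t$ form a vector of Euclidean length $Q^{-t/2}$, so $\sum_A\omega_A^2\le(\sum_{t\ge1}Q^{-t/2})^2\le1$. Under the conditioning above, $Z_w-Pf_w$ is a sum of independent centered terms, one per probe. The term of a probe in $A$ is at most $8\omega_A/g$ in absolute value. Applying Hoeffding's inequality to this sum and to $(P_w-P)f_w$ gives
\[
\Prob(|Z_w-P_wf_w|>\tau)\le4e^{-cg\tau^2}.
\]
There are at most $g$ such words. Hence, with probability $1-O(g^{-2})$,
\begin{equation}\label{eq:noclip}
|Z_w-P_wf_w|\le\tau\qquad\text{for all }1\le|w|\le T.
\end{equation}

\subsection{Calibration from reported scores}

The actual rule repeats the construction of Section~\ref{app:ideal}, with comparisons of reported scores in place of comparisons of true values. This produces tables $\widetilde f_w$ of values on the batches of the $v_w$. Let $\clip$ denote truncation to $[-\tau,\tau]$. Set $\widetilde Z_w=0$ for $|w|=T$, and replace~\eqref{eq:recursion} by
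\[
\widetilde Z_w=\avg_a\Big[P_{wa}\widetilde f_w+\clip\big(\widetilde Z_{wa}-P_{wa}\widetilde f_{wa}\big)\Big].
\]
Call $w$ \emph{clean} if all evaluators on the path from $v$ to $v_w$, including both ends, are unbiased. For clean $w$, the table $\widetilde f_w$ agrees with $f_w$. Under~\eqref{eq:noclip}, inserting $\clip$ in~\eqref{eq:recursion} changes nothing. Since $\clip$ is $1$-Lipschitz, every clean $w$ with $|w|<T$ then satisfies
\[
|\widetilde Z_w-Z_w|\le\avg_a\Big[2\tau\,\ind\{v_{wa}\text{ biased}\}
+|\widetilde Z_{wa}-Z_{wa}|\,\ind\{wa\text{ clean}\}\Big].
\]
Let $\beta_t$ be the fraction of biased evaluators among the $v_w$ with $|w|=t$, and let $J_s=2\tau\sum_{t=1}^T\beta_t$. If $v$ is unbiased and~\eqref{eq:noclip} holds, iterating the last display gives
\begin{equation}\label{eq:actual}
|\widetilde Z_\emptyset-\theta_i^s|\le I_s+J_s.
\end{equation}
The variable $J_s$ depends only on who is biased. Each $\beta_t$ has mean $\gamma$ and variance at most $\gamma Q^{-t}$. Using Minkowski's inequality for the second moment,
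\begin{equation}\label{eq:J}
\E J_s=2\tau\gamma T,\qquad \E J_s^2\le C\tau^2(\gamma+\gamma^2T^2).
\end{equation}

\subsection{Screening the readers}

It remains to handle the case in which a reader of $i$ is biased.

\paragraph{The rule.} For an evaluator $v$ of class $s$ and an applicant $i'$ in its batch, define the \emph{raw subtotal}
\[
Y_{vi'}=\avg_{j\in S_s}\phi_j(p_{vi'j}),
\]
where $p_{vi'j}$ is the fraction of the rest of the batch that $v$ scored below $i'$ on attribute $j$. For a vector indexed by applicants, let $|\cdot|_A$ denote its root mean square over the set $A$. If $A$ and $v'$ are the $a$th outgoing group and the $a$th child of $v$, put $q_{v,a}=|Y_v-Y_{v'}|_A$. Define
\[
q_v=\median_a\,q_{v,a},\qquad
\widehat\Delta=\max_s\ \median_{0\le k<Q}\,q_{(s,k)}.
\]
We call the evaluators $(s,k)$ with $0\le k<Q$ the \emph{panel}. An evaluator $v$ is \emph{trusted} if $q_v\le\widehat\Delta+6\tau$.

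Let $v^s$ be the reader of $i$ in class $s$. Let $\widehat\theta_i^s$ be the point nearest to its estimate $\widetilde Z_\emptyset$ in the interval
\[
[Y_{v^si}-\tau,\ Y_{v^si}+\tau]\cap[0,1].
\]
The final estimate $\widehat\theta_i$ is the average of $\widehat\theta_i^s$ over the trusted readers, with weights proportional to $|S_s|$. If no reader is trusted, it is $1/2$. All steps take polynomial time, since each recursion has at most $2g$ nodes.

\paragraph{A good event.} Given the partition, let $\Delta_s$ be the root mean square of $\theta^s-\theta^{s+1}$ in the population, and let $\Delta=\max_s\Delta_s$. By~\eqref{eq:split}, $\E\Delta^2\lesssim1/d$. For an evaluator $v$ of class $s$, let $\ell_v$ be the root mean square of $Y_v-\theta^{s+1}$ over its whole batch. Let $\mathcal{V}$ consist of the readers of $i$ and the panel. Let $G$ be the event that all of the following hold.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
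\item Some reader of $i$ is unbiased. In each class, a majority of the panel is unbiased. Every $v\in\mathcal V$ has a majority of unbiased children.
\item If $v$ is unbiased, has class $s$, and is a member of $\mathcal V$ or a child of one, then $|Y_{vi'}-\theta_{i'}^s|\le\tau$ for all $i'$ in its batch.
\item If $v\in\mathcal V$ has class $s$ and $A$ is an outgoing group of $v$, then $|\theta^s-\theta^{s+1}|_A$ is within $\tau$ of $\Delta_s$, and $|Y_v-\theta^{s+1}|_A$ is within $\tau$ of $\ell_v$.
\item Condition~\eqref{eq:noclip} holds for each of the $r$ readers of $i$.
\end{enumerate}

For (G1), a majority of $Q$ distinct evaluators is biased with probability at most $(4\gamma(1-\gamma))^{Q/2}\le\gamma^{10r}$. Here we use $(4\gamma(1-\gamma))^{10}\le\gamma$ on $[0,1/3]$, which holds because $\gamma^9(1-\gamma)^{10}$ increases there and $(8/9)^{10}<1/3$. So (G1) fails with probability at most $\gamma^r+r(Q+2)\gamma^{10r}\le2\gamma^r$.

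For (G2), let $v$ be unbiased. Given $u_{i'j}$, the variable $p_{vi'j}$ is an average of at least $g$ independent indicators with mean $u_{i'j}$. Hence $\E\exp(cg(p_{vi'j}-u_{i'j})^2)\le2$. By Jensen's inequality over $j$, also $\E\exp(cg(Y_{vi'}-\theta_{i'}^s)^2)\le2$. Each of the $\lesssim b$ conditions in (G2) thus fails with probability at most $2e^{-cg\tau^2}$.

For (G3), we use Theorems 1 and 4 of \citet{hoeffding1963}. Let $\widehat\mu$ be the mean of $m$ draws, with or without replacement, from a population in $[0,1]$ with mean $\mu$. These theorems bound $\Prob(\widehat\mu\ge y)$ for $y>\mu$, and $\Prob(\widehat\mu\le y)$ for $y<\mu$, by $e^{-m\,\mathrm{kl}(y,\mu)}$, where $\mathrm{kl}$ is the binary relative entropy. Since $\mathrm{kl}(y,\mu)\ge(\sqrt y-\sqrt\mu)^2$,
\begin{equation}\label{eq:sqrt}
\Prob\big(|\sqrt{\widehat\mu}-\sqrt\mu|>\tau\big)\le2e^{-m\tau^2}.
\end{equation}
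The first condition in (G3) is an instance of~\eqref{eq:sqrt}, given the partition. For the second, let $\mathcal F_v$ record the partition, who is biased, the batch of $v$ with its profiles, and the scores of $v$. These scores do not depend on the seating within the batch. Therefore,
\begin{equation}\label{eq:exchange}
\text{given $\mathcal F_v$, the batch of $v$ is placed uniformly at random in the seats that $v$ reads.}
\end{equation}
In particular, each outgoing group is a sample without replacement from the batch, and~\eqref{eq:sqrt} applies again.

Condition (G4) was treated in Section~\ref{app:ideal}. For $C_0$ large enough, a union bound gives
\begin{equation}\label{eq:G}
\Prob(G\text{ fails})\le2\gamma^r+Cr^Cb^{-2}.
\end{equation}

\paragraph{Who is trusted.} Assume $G$. Let $v\in\mathcal V$ be unbiased and of class $s$. By (G2) and (G3), $|q_{v,a}-\Delta_s|\le3\tau$ whenever the $a$th child is unbiased. By (G1), it follows that $|q_v-\Delta_s|\le3\tau$, and then that $|\widehat\Delta-\Delta|\le3\tau$. Hence \emph{every unbiased reader of $i$ is trusted}.

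Now let $v$ be any trusted reader of $i$, of class $s$. Then $q_{v,a}\le\Delta+9\tau$ for a majority of the indices $a$. By (G1), one of these indices belongs to an unbiased child. If $A$ is the corresponding group, (G3) and (G2) give
\begin{equation}\label{eq:trusted}
\ell_v\le|Y_v-\theta^{s+1}|_A+\tau\le q_{v,a}+2\tau\le\Delta+11\tau.
\end{equation}

\subsection{Combining the bounds}

Let $B$ be the event that some reader of $i$ is biased, so that $\Prob(B)\le r\gamma$. Put $I=\sum_sI_s$, $J=\sum_sJ_s$ and
\[
H=\tau+\max_s|\theta_i^s-\theta_i|
+\sum_s\ind\{\ell_{v^s}\le\Delta+11\tau\}\,\big|Y_{v^si}-\theta_i^{s+1}\big|.
\]
We claim that on $G$,
\begin{equation}\label{eq:decomposition}
|\widehat\theta_i-\theta_i|\le I+J+H\ind_B.
\end{equation}
If $v^s$ is unbiased, then by (G2) the interval that defines $\widehat\theta_i^s$ contains $\theta_i^s$. So~\eqref{eq:actual} gives $|\widehat\theta_i^s-\theta_i^s|\le I_s+J_s$. Outside $B$, all readers are trusted and $\widehat\theta_i-\theta_i=\sum_s\frac{|S_s|}d(\widehat\theta_i^s-\theta_i^s)$, which proves the claim in this case.

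On $B$, some reader is trusted by (G1), and it suffices to bound $|\widehat\theta_i^s-\theta_i|$ for each trusted $v^s$. If $v^s$ is unbiased, this is at most $I_s+J_s+|\theta_i^s-\theta_i|\le I+J+H$. If $v^s$ is biased, it is at most
\[
\tau+|Y_{v^si}-\theta_i^{s+1}|+|\theta_i^{s+1}-\theta_i|\le H
\]
by~\eqref{eq:trusted}. This proves~\eqref{eq:decomposition}.

Recall that $i$ is the occupant of a fixed seat. By~\eqref{eq:exchange},
\[
\E\big[(Y_{v^si}-\theta_i^{s+1})^2\mid\mathcal F_{v^s}\big]=\ell_{v^s}^2.
\]
The variables $\ell_{v^s}$, $\Delta$ and $\ind_B$ are determined by $\mathcal F_{v^s}$. Moreover, $B$ is independent of the partition and of the seated profiles. Using~\eqref{eq:split}, we obtain
\begin{equation}\label{eq:H}
\E[H^2\ind_B]\lesssim\Prob(B)\Big(\tau^2+\frac1d+\E(\Delta+11\tau)^2\Big)
\lesssim\gamma\Big(\frac1d+\frac{\log b}{b}\Big).
\end{equation}
Since $|\widehat\theta_i-\theta_i|\le1$, the error is at most
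\[
\Prob(G\text{ fails})+3\E I^2+3\E J^2+3\E[H^2\ind_B].
\]
Substituting~\eqref{eq:I}, \eqref{eq:J}, \eqref{eq:G} and~\eqref{eq:H}, and using~\eqref{eq:sizes} and $T\le\log b$, gives~\eqref{eq:general}. \qed

\section{Proofs for Section~\ref{sec:calibration}}\label{app:calibration}

\subsection{Proof of Proposition~\ref{prop:needed}}

Take the identical instance of Section~\ref{app:lower}. Under an aligned allocation, the scores are determined by the orders within disjoint sets of at most $b$ applicants. Part (a) follows from~\eqref{eq:beta}.

In part (b), the estimate is an affine function of the indicators $\ind\{\theta_{i'}<\theta_i\}$ for $m\le r(b-1)$ other applicants $i'$. Given $\theta_i$, these indicators are i.i.d. Replacing their coefficients by the average coefficient preserves the conditional mean and does not increase the conditional variance. The resulting estimate depends only on the rank of $i$ among $m+1$ applicants. By~\eqref{eq:beta}, its error is at least $\frac1{6(m+2)}\ge\frac1{6(rb+1)}$. \qed

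\subsection{Proof of Theorem~\ref{thm:closed}}

The claims about $e_1$ and $e_r$ follow from Section~\ref{app:lower}, with holistic batches of size exactly $b$. For the upper bound, fix $i$. For every attribute $j$, let $U_j^{\mathrm{row}}$ be the average of $\ind\{u_{i'j}<u_{ij}\}-u_{ij}$ over the $b-1$ other applicants in the row of $i$. Define $U_j^{\mathrm{col}}$ in the same way for the column. These variables are independent of $S$, and
\[
\E\big(U_j^{\mathrm{row}}-U_j^{\mathrm{col}}\big)^2
=\frac{2\,\E[u_{ij}(1-u_{ij})]}{b-1}=\frac1{3(b-1)}.
\]

\paragraph{The remainder.} Let $j\in S$. The case $j\notin S$ is symmetric. Directly from the definitions, $|p_{ij}-u_{ij}-U_j^{\mathrm{row}}|\le\frac1{2b}$.

For another applicant $i'$ in the column of $i$, put
\[
W_{i'}=\ind\{p_{i'j}<p_{ij}\}+\tfrac12\ind\{p_{i'j}=p_{ij}\}-\ind\{u_{i'j}<u_{ij}\}.
\]
Condition on $S$ and on the row of $i$. The variables $W_{i'}$ are then independent, because they depend on different rows. Their mean is $p_{ij}-u_{ij}$, because the rank of $i'$ in its row is uniform on $[b]$. The quantity $p'_{ij}-p_{ij}-U_j^{\mathrm{col}}$ is their centered average. Given $S$, its second moment is therefore at most $\Prob(W_{i'}\ne0)/(b-1)$.

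If $W_{i'}\neq0$, then
\[
|u_{ij}-u_{i'j}|\le\big|(p_{ij}-u_{ij})-(p_{i'j}-u_{i'j})\big|.
\]
Given $u_{ij}=u$, the variable $p_{ij}-u$ has second moment $((b-1)u(1-u)+(\frac12-u)^2)/b^2\le\frac1{4b}$. Given both percentiles, the right-hand side above thus has second moment at most $1/b$. Since $u_{ij}-u_{i'j}$ has density at most $1$, Markov's inequality gives
\[
\Prob(W_{i'}\ne0)\le\int_{\mathbb R}\min\Big\{1,\frac1{by^2}\Big\}\,dy=\frac4{\sqrt b}.
\]

\paragraph{The main term.} Let $\sigma_j=1$ for $j\in S$, and $\sigma_j=-1$ otherwise. We have
\[
\widehat\theta_i-\theta_i=\avg_j\big[(p_{ij}-u_{ij})-(p'_{ij}-p_{ij})\big]
=\avg_j\sigma_j\big(U_j^{\mathrm{row}}-U_j^{\mathrm{col}}\big)+\xi,
\]
where the preceding bounds show that $(\E\xi^2)^{1/2}\le\frac1{2b}+2b^{-1/4}(b-1)^{-1/2}\le4b^{-3/4}$.

Since $\E\sigma_j\sigma_{j'}=-1/(d-1)$ for $j\ne j'$, any fixed numbers $c_j$ satisfy $\E(\sum_j\sigma_jc_j)^2\le\frac d{d-1}\sum_jc_j^2$. The main term therefore has second moment at most $\frac1{3(d-1)(b-1)}$. Minkowski's inequality completes the proof. \qed

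\section{Proofs for Sections~\ref{sec:efficiency} and~\ref{sec:bias}}\label{app:rest}

\subsection{Proof of Proposition~\ref{prop:workload}}

Suppose that the cells of evaluator $v$ involve $n_v$ applicants and $d_v$ attributes. Their number is at most $\min\{L,n_vd_v\}\le\sqrt{Ln_vd_v}$. Since $\sum_vn_v\le nr$, the Cauchy--Schwarz inequality gives
\[
nd\le\sum_v\sqrt{Ln_vd_v}\le\Big(Lnr\sum_vd_v\Big)^{1/2}.
\]
Hence there are $\sum_vd_v\ge nd^2/(Lr)$ nonempty blocks. In the independent instance of Section~\ref{app:lower}, a block of $m\ge1$ cells has total posterior variance at least $\frac m{6(m+1)}\ge\frac1{12}$. Summing over blocks and dividing by $nd^2$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:selection}}

\paragraph{Part (a).} Take the identical instance. If the reader of $i$ is biased, any decision is wrong with probability $1/2$. Otherwise the posterior of $\theta_i$ depends only on the rank of $i$ in a batch of some size $m\le b$. Given $\theta_i=u$, this rank minus one is binomial with parameters $m-1$ and $u$.

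For $0\le y\le1/(8\sqrt b)$, the relative entropy between these laws at $u=\frac12+y$ and $u=\frac12-y$ is at most $4by^2/(\frac14-y^2)\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The two conditional probabilities of a wrong decision therefore sum to at least $\frac12$. Integrating over $y$ gives the lower bound $\frac\gamma2+\frac{1-\gamma}{16\sqrt b}$.

\paragraph{Part (b).} We have $M\ge1$, so the bound is trivial for bounded $b$. Otherwise we use Appendix~\ref{app:main} with $r=2$. A wrong decision implies $|\widehat\theta_i-\theta_i|\ge|\theta_i-t|$. By~\eqref{eq:decomposition}, either $G$ fails or one of $I$, $J$ and $H\ind_B$ is at least $|\theta_i-t|/3$.

The bound~\eqref{eq:I} holds conditionally on $x$, which determines $\theta_i$. Hence
\[
\Prob(3I\ge|\theta_i-t|)\le M\int_{\mathbb R}\min\{1,CV/y^2\}\,dy\le CM\sqrt V.
\]
Let $\kappa=1/d+\log b/b$. Since $J$ is independent of $\theta_i$, equation~\eqref{eq:J} gives
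\[
\Prob(3J\ge|\theta_i-t|)\le6M\,\E J\le CM\gamma\,\frac{\log^{3/2}b}{\sqrt b}\le CM\gamma\kappa^{1/3}.
\]
Finally, $B$ is independent of $\theta_i$. Distinguishing whether $|\theta_i-t|\le\kappa^{1/3}$ and using~\eqref{eq:H},
\[
\Prob(3H\ind_B\ge|\theta_i-t|)\le2M\kappa^{1/3}\,\Prob(B)+\frac{9\,\E[H^2\ind_B]}{\kappa^{2/3}}\le CM\gamma\kappa^{1/3}.
\]
Adding these three bounds to~\eqref{eq:G} completes the proof. \qed

\end{document}
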